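# Oracle-efficient estimation of block boundaries in exchangeable symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of block boundaries in a large symmetric random matrix whose entries may be dependent. From the ranks of the entries within their rows we compute, in polynomial time, a single rank for each index. If the indices are exchangeable within blocks, these ranks give exactly distribution-free homogeneity tests, and intervals that all contain a boundary with a prescribed probability.

We then consider the Aldous–Hoover latent variable model, with an arbitrary fixed measurable kernel and a fixed number of blocks of proportional sizes. When its level tends to zero slowly, our procedure finds the number of boundaries and returns a distribution for each of them. This distribution is asymptotically equal, in total variation, to the posterior of an oracle who knows the model and observes the identifiable part of the latent variables.

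The result extends to small changes along mixture paths, down to the oracle's detection limit, and to a growing number of long enough blocks with finitely many recurring states. It also holds for sparse or noisy matrices, provided that the information per row diverges. For fixed changes and kernels with a bounded density, this last condition is necessary.

*Keywords:* nonparametric tests, change-point estimation, exchangeable arrays, Hi-C data.

## 1. Introduction

Most of change-point theory deals with a sequence of observations. In several applications the data attached to an ordered list of items are pairwise instead, and form a symmetric matrix of contacts, similarities or distances. A leading example is Hi-C (Lieberman-Aiden et al., 2009; Dixon et al., 2012), where each entry counts the contacts between two loci of a chromosome. One wishes to cut the chromosome into intervals of loci that behave alike. We call the indices of the matrix *loci* throughout.

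The theory of this problem rests on independent entries. Lévy-Leduc et al. (2014) and Brault, Chiquet and Lévy-Leduc (2017) treat changes in the mean. Brault, Ouadah, Sansonnet and Lévy-Leduc (2016) remove the parametric assumptions by ranking the entries within each row. They prove that their standardized test statistic is bounded in probability for i.i.d. entries, and the journal version adds the consistency of their estimator.

Independence is a serious restriction, as Brault, Delattre, Lebarbier, Mary-Huard and Lévy-Leduc (2015) note for correlation and similarity matrices. Any random feature of a locus affects its entire row. Section 3 shows that such a feature can raise the size of the row-rank test to 32%, and that a boundary can be invisible in every single row.

For dependent entries, the closest results concern distance matrices of independent observations (Matteson and James, 2014; Chen and Zhang, 2015). Most recently, Ghoshal et al. (2026) order the observations along a short Hamiltonian path, as in Biswas et al. (2014). They obtain exact inference and, for densities in fixed dimension, a localization error of the optimal order $O_P(1)$. Their run-count scan detects changes of size larger than $n^{-1/4}$. For independent sequences, Dümbgen (1991) had obtained $O_P(1)$ errors, and Ritov (1990) had estimated a small change efficiently without knowing the distributions.

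These methods see the observations themselves, or their exact distances. For noisy matrices driven by latent variables, Tang et al. (2013) classify vertices consistently when the kernel is continuous, positive definite and universal. Lee et al. (2019) test for dependence between a network and vertex attributes, under an injectivity condition on an embedding. We know of no boundary estimator that is consistent for all exchangeable arrays, and of no efficiency theory in that generality.

This paper shows that neither independence nor knowledge of the model is needed for optimal inference. We construct ranks *of the loci*, with two properties.

- They are exactly distribution-free under exchangeability (Theorem 1).
- In the latent variable model, with diverging information per row, the rank of a locus asymptotically determines the identifiable part of its latent variable (Theorem 2).

Our main result, Theorem 4, concerns the same model, with finitely many states and blocks that are long enough. It states that a procedure built on these ranks reproduces the posterior of an oracle who knows the model and sees the latent variables. The procedure therefore attains the oracle's asymptotic Bayes risk for every bounded loss, with the exact constant. No moment, continuity, rank or positivity condition is placed on the kernel. The size of the change and the information per row need only exceed their own separate thresholds.

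We use several known ideas. Exactness through an ordering computed on shuffled data is the principle behind the path tests above. Our greedy partition is the weak regularity partition of Frieze and Kannan (1999), computed with the algorithm of Alon and Naor (2006); see Coja-Oghlan et al. (2010) for sparse graphs. Lovász and Szegedy (2010) related such partitions to the latent space. The detection step follows Dümbgen and Spokoiny (2001), Pilliat et al. (2023) and Fryzlewicz (2024).

Section 2 presents the procedures and the theorems. Section 3 works through examples and Section 4 concludes. Sections 5 and 6 contain the proofs and the lemmas they rely on.

## 2. Homogeneity tests and multiple change-point estimation

### 2.1. Statistical framework

Let $\mathbf X=(X_{i,j})$ be a real symmetric $n\times n$ random matrix. Its diagonal is not used and is set to $0$. Integers $0=n_0<n_1<\dots<n_{L+1}=n$ cut $[n]=\{1,\dots,n\}$ into blocks $B_\ell=(n_\ell,n_{\ell+1}]$, $0\le \ell\le L$. For a permutation $\sigma$, write $\mathbf X^\sigma=(X_{\sigma(i),\sigma(j)})$. The finite-sample results require only the following assumption.

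**(E)** $\mathbf X^\sigma$ has the same law as $\mathbf X$ whenever $\sigma$ maps each block onto itself.

The asymptotic results concern a latent variable model, called **(M)**. The following objects are arbitrary, but do not depend on $n$:

- a standard Borel space $\mathcal U$ and a Markov kernel $K(u,v,dx)=K(v,u,dx)$ from $\mathcal U^2$ to $\mathbb R$;
- finitely many *states* $a$, with laws $\mu_a$ on $\mathcal U$ and weights $\pi_a>0$ summing to one;
- a noise law $K_0$ dominating $\bar K=\iint K(u,v,\cdot)\,\mu(du)\mu(dv)$, where $\mu=\sum_a\pi_a\mu_a$.

The densities $f_a=d\mu_a/d\mu$ are automatically bounded, by $1/\pi_a$. Each block has a state, and adjacent blocks have different states. The set $N_a$ of loci in state $a$ satisfies $|N_a|/n\to\pi_a$. The number $L$ may depend on $n$.

Three sequences in $(0,1]$ govern the size $\epsilon_n$ of the change, the density $\rho_n$ of the matrix and the proportion $\gamma_n$ of signal in an entry. We assume that either $\epsilon_n\equiv1$ (fixed changes) or $\epsilon_n\to0$ (small changes). The latent variables $U_1,\dots,U_n$ are independent, and for $i\in N_a$ the variable $U_i$ has $\mu$-density
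$$f_{a,n}=1+\epsilon_n(f_a-1).$$
Given $U=(U_i)$, the entries $X_{i,j}$, $i<j$, are independent with laws
$$(1-\rho_n)\,\delta_0+\rho_n\gamma_n\,K(U_i,U_j,\cdot)+\rho_n(1-\gamma_n)\,K_0. \tag{1}$$

**Remark 1.** In the *basic case*, $\epsilon_n=\rho_n=\gamma_n=1$, $L$ is fixed, and each block has its own state. Every infinite array whose loci form $L+1$ infinite classes, and are exchangeable within each class, is a mixture of models of this form. To see this, list the loci with i.i.d. class labels and apply the theorem of Aldous (1981) and Hoover (1979) to the labelled array. The independent-entry model of Brault et al. (2016) is the case where each $\mu_a$ is a point mass.

Some features of $U_i$ may have no influence on the matrix. The *identifiable part* of the latent variable is the $\sigma$-field $\mathcal T$ generated by the functions
$$u\mapsto\int K(u,v,B)\,\varphi(v)\,\mu(dv),\qquad B\text{ Borel},\ \varphi\text{ bounded}. \tag{2}$$
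By Lemma 1, replacing each $f_a$ by $\mathbb E_\mu[f_a\mid\mathcal T]$ does not alter the law of $\mathbf X$. If two states then have the same density, their loci are exchangeable with each other and no boundary separates them. As part of (M), we therefore take the $f_a$ to be $\mathcal T$-measurable and pairwise distinct.

The only condition on sparsity and noise is that the information per row diverges:

**(A1)** $n\rho_n\gamma_n^2\to\infty$.

### 2.2. Ranks of the loci

For a matrix $M$, let $\|M\|_\square=\max x^\top My$, the maximum being over $x,y\in\{-1,1\}^n$. Alon and Naor (2006) give an absolute constant $\kappa\in(0,1]$ and a deterministic polynomial-time algorithm which, for a rational $M$, returns sign vectors with $x^\top My\ge\kappa\|M\|_\square$.

We rank the loci by repeatedly splitting them along a direction in which their rows differ.

1. Relabel the loci by an independent uniform permutation. Steps 2 and 3 are run on the relabelled matrix.

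2. Compute the row ranks and the mean number of nonzero entries per row:
$$R_j^{(i)}=\#\{k:X_{i,k}\ne0,\ X_{i,k}\le X_{i,j}\},\qquad d=n^{-1}\#\{(i,j):X_{i,j}\neq0\}.$$
For integers $s\ge0$, put $\psi_s(x)=(1+x)^{-s}$. Let $A^{(s)}_{j,i}=\psi_s(R^{(i)}_j/d)$ if $X_{i,j}\ne0$, and $A^{(s)}_{j,i}=0$ otherwise.

3. For $g=1,\dots,\lceil\log_2n\rceil$, let $s(g)$ be the exponent of $2$ in $g$. Let $P_{g-1}$ be the projection that averages over the classes of loci on which $x_1,\dots,x_{g-1}$ are all constant; $P_0$ averages over all loci. Apply the Alon–Naor algorithm to $(\mathrm{Id}-P_{g-1})A^{(s(g))}$ to obtain $(x_g,y_g)$. At the end, sort the loci lexicographically by $(x_1(i),x_2(i),\dots)$, breaking ties by label.

4. Undo the relabelling, and let $r_i\in[n]$ be the position of locus $i$ in the sorted list.

For $1\le k\le n$, the *cells* are the sets $\{i:\lfloor (j-1)n/k\rfloor<r_i\le\lfloor jn/k\rfloor\}$, $1\le j\le k$. Their sizes lie between $n/(2k)$ and $2n/k$. Let $Q_k$ be the projection that averages over cells, and write $f(U)$ for the vector $(f(U_i))_{i\le n}$.

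**Theorem 1.** *Under (E), the permutation $r$ is uniformly distributed conditionally on the sets $\{r_i:i\in B_\ell\}$, $0\le\ell\le L$. In particular, $r$ is a uniform permutation of $[n]$ when $L=0$.*

**Theorem 2.** *Assume (M) and (A1). For every bounded $\mathcal T$-measurable $f$ and every sequence $k_n\to\infty$ with $k_n\le n$,*
$$\max_{i\le n}\ \mathbb E\big[(Q_{k_n}f(U))_i-f(U_i)\big]^2\longrightarrow0 .$$

Thus every identifiable feature of the latent variables is nearly constant among loci of nearby ranks, however irregular the kernel is. Sections 5.1 and 5.2 contain the proofs.

### 2.3. Multiple-sample homogeneity test

For $J\subset[n]$, let $F_J(y)=|J|^{-1}\#\{i\in J:r_i\le y\}$. Suppose here that $L\ge1$ is fixed, that the $n_\ell$ are given, and that each $|B_\ell|/n$ has a positive limit. To test

$(H_0)$: $\mathbf X^\sigma$ has the law of $\mathbf X$ for every permutation $\sigma$,

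we reject for large values of
$$T_n=\sqrt n\,\max_{1\le\ell\le L}\ \max_y\,|F_{B_{\ell-1}}(y)-F_{B_\ell}(y)| .$$

**Theorem 3.**

*(i) Under $(H_0)$, the law of $T_n$ depends only on $n,n_1,\dots,n_L$, and $T_n=O_P(1)$.*

*(ii) Under (M) and (A1), if $n\epsilon_n^2\to\infty$, then $T_n\to\infty$ in probability.*

*(iii) Under (M), if $n\epsilon_n^2\to0$, then the power of any test of $(H_0)$ exceeds its level by at most $o(1)$.*

### 2.4. Multiple change-point estimation

The number and the positions of the boundaries are now unknown. The only input is a level $\alpha\in(0,1)$.

**Detection.** A *window* is an interval $W=(t-w,t+w]\subset[n]$, where $w\ge2$ is a power of two and $t$ is a multiple of $w/2$. It *contains a boundary* if it meets two blocks. It is *significant* if
$$wD_W^2\ge2\log\frac{4n^2}{\alpha w^2},\qquad D_W=\max_y|F_{(t-w,t]}(y)-F_{(t,t+w]}(y)| .$$
Select a family of disjoint significant windows of maximal cardinality $\widehat L$ and, subject to this, of smallest maximal width. Greedy interval scheduling, run once for each bound on the width, finds such a family. Let $\tilde n_1<\dots<\tilde n_{\widehat L}$ be the centres, with $\tilde n_0=0$ and $\tilde n_{\widehat L+1}=n$.

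**Localization.** Let $J_\ell$ be the leftmost longest dyadic interval $(j2^g,(j+1)2^g]$ inside the middle third of $(\tilde n_\ell,\tilde n_{\ell+1}]$. For the $\ell$th boundary, put
$$\widehat{\mathcal E}_\ell=\min(|J_{\ell-1}|,|J_\ell|)\ \frac1n\sum_{y=1}^n\big(F_{J_{\ell-1}}(y)-F_{J_\ell}(y)\big)^2 .$$
Let $k$ be the largest power of two not exceeding $\max(1,\widehat{\mathcal E}_\ell^{1/8})$. The histogram of the ranks in a set $J$ is the vector $H_J=(n/|J|)\,Q_k\mathbf 1_J$. Define
$$\hat p=(1-1/k)H_{J_{\ell-1}}+1/k,\qquad \hat q=(1-1/k)H_{J_\ell}+1/k .$$
The output is the probability distribution
$$\widehat\Pi_\ell(t)\ \propto\prod_{\max J_{\ell-1}<i\le t}\frac{\hat p_i}{\hat q_i},\qquad \max J_{\ell-1}\le t<\min J_\ell .$$
If $J_{\ell-1}$ or $J_\ell$ does not exist, the output is the point mass at $\tilde n_\ell$. The whole procedure runs in polynomial time.

**The oracle.** Let $a$ and $b$ be the states of $B_{\ell-1}$ and $B_\ell$. An oracle who knows the model and all the other boundaries, and who observes $U$, has the flat-prior posterior
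$$\Pi_\ell(t)\ \propto\prod_{n_{\ell-1}<i\le t}f_{a,n}(U_i)\prod_{t<i\le n_{\ell+1}}f_{b,n}(U_i),\qquad n_{\ell-1}<t<n_{\ell+1}.$$

Let $m_n=\min_\ell|B_\ell|$, let the level be $\alpha=\alpha_n$, and assume

**(A2)** $m_n\epsilon_n^2\big/\log\big(n/(\alpha_nm_n)\big)\to\infty$.

For blocks of proportional sizes and a fixed or slowly decreasing level, (A2) reduces to $n\epsilon_n^2\to\infty$. In the basic case, (A1) and (A2) hold as soon as $\log(1/\alpha_n)=o(n)$.

**Theorem 4.**

*(i) Under (E), for every $n$, all the selected windows contain a boundary with probability at least $1-\alpha$. In particular, $\mathbb P(\widehat L>L)\le\alpha$.*

*(ii) Under (M), (A1) and (A2), with $L\ge1$,*
$$\mathbb P(\widehat L\ne L)\le\alpha_n+o(1),\qquad \max_{1\le\ell\le L}\mathbb E\,\|\widehat\Pi_\ell-\Pi_\ell\|_{TV}\le\alpha_n+o(1),$$
*where the distance is counted as $1$ when $\widehat L\ne L$.*

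The proof is in Section 5.4. To state the consequences, write $\Lambda(h)=\Pi_\ell(n_\ell+h)/\Pi_\ell(n_\ell)$. Then $\Lambda(0)=1$ and, for $h>0$,
$$\Lambda(h)=\prod_{i=n_\ell+1}^{n_\ell+h}\frac{f_{a,n}}{f_{b,n}}(U_i),\qquad \Lambda(-h)=\prod_{i=n_\ell-h+1}^{n_\ell}\frac{f_{b,n}}{f_{a,n}}(U_i).$$
For fixed changes, let $\Lambda_\infty(h)$, $h\in\mathbb Z$, denote the same products built from two infinite independent samples.

**Corollary 1.** *Assume the conditions of Theorem 4(ii) and $\alpha_n\to0$. Consider a boundary $n_\ell$ between two given states $a$ and $b$.*

*(i) Any median of $\widehat\Pi_\ell$ equals $n_\ell+O_P(\epsilon_n^{-2})$. If $\epsilon_n\equiv1$ and $f_af_b=0$ almost everywhere, it equals $n_\ell$ with probability tending to one.*

*(ii) Redraw $n_\ell$ uniformly from $w_n$ consecutive integers containing its original value, where $\epsilon_n^{-2}\ll w_n\ll m_n$. For any losses with values in $[0,1]$ and finite action sets, minimizing the expected loss under $\widehat\Pi_\ell$ gives a risk within $o(1)$ of the Bayes risk of the oracle, who observes $(U,\mathbf X)$.*

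*(iii) In the setting of (ii) with $\epsilon_n\equiv1$, a mode of $\widehat\Pi_\ell$ equals $n_\ell$ with limiting probability*
$$\mathbb E\left[\frac{\max_h\Lambda_\infty(h)}{\sum_h\Lambda_\infty(h)}\right].$$
*No estimator does better. This probability is one if and only if $f_af_b=0$ almost everywhere.*

### 2.5. Necessity of the information condition

The second part of the next theorem uses the *sign model*. There, $\mathcal U=\{-1,1\}$, $K(u,v,\cdot)=\delta_{uv}$, and $K_0$ is uniform on $\{-1,1\}$. There are two blocks of size $n/2$, with laws $\delta_1$ and $\delta_{-1}$. Thus $\mathbb EU_i=\epsilon_n$ in the first block and $\mathbb EU_i=-\epsilon_n$ in the second.

**Theorem 5.**

*(i) Assume (M) with $L\ge1$, $\epsilon_n\equiv1$ and $m_n\ge2$. Assume that $K(u,v,\cdot)\le CK_0$ for some constant $C$ and all $u,v$, and that $n\rho_n\gamma_n^2$ is bounded. Then no distribution $\widetilde\Pi$ computed from $\mathbf X$, even with knowledge of the model, satisfies $\|\widetilde\Pi-\Pi_\ell\|_{TV}\to0$ in probability both for the given boundaries and for those with $n_\ell$ replaced by $n_\ell+1$.*

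*(ii) In the sign model, suppose that $\lambda=n\rho_n\gamma_n^2<1$. The total variation distance $\delta$ between the law of $\mathbf X$ and its law for $\epsilon_n=0$ satisfies*
$$4\delta^2\le(1-\lambda)^{-1/2}\Big[\exp\Big(\frac{\lambda n\epsilon_n^4}{2(1-\lambda)}\Big)-1\Big].$$

In the sign model, changes with $\epsilon_n\gg n^{-1/2}$ are therefore detected whenever $\lambda\to\infty$, however slowly. If $\lambda$ stays bounded away from one from below, no test detects changes with $\epsilon_n\ll n^{-1/4}$.

## 3. Examples

**Locus effects.** Let $X_{i,j}=U_i+U_j$ with i.i.d. continuous $U_i$, so that there is no boundary. With the diagonal included, all rows have the same ranks. The statistic $S_n(n_1)$ of Brault et al. (2016) is then $n$ times a single squared Wilcoxon statistic, and $3S_n(n_1)/n$ converges in law to $\chi^2_1$. Their test, with any fixed threshold, rejects with limiting probability $\mathbb P(\chi_1^2>1)\approx0.32$. The test of Theorem 3 keeps its level for every $n$.

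**A boundary that no row can see.** Let $e_1,e_2$ be orthonormal. Take $U_i=\pm e_1$ in the first block and $U_i=\pm e_2$ in the second, with fair signs. Let $X_{i,j}\in\{-1,1\}$ have conditional mean $\langle U_i,U_j\rangle$. Off the diagonal, every row consists of i.i.d. fair signs. Yet the two states have disjoint supports and $\mathcal T$ is the full $\sigma$-field, so Corollary 1(i) recovers the boundary exactly.

**Dependence can help.** In the sign model with $\rho_n=1$, the entries have means $\pm\gamma_n\epsilon_n^2$. Theorem 3 applies when $\gamma_n$ and $\epsilon_n$ both exceed $n^{-1/2}$ by arbitrarily slowly growing factors. The means are then barely larger than $n^{-3/2}$. For independent signs, means of order $o(1/n)$ are undetectable, since the $\chi^2$ divergence from fair signs tends to zero.

**Distance matrices.** Let $X_{i,j}$ be the distance between $U_i$ and $U_j$ in a Polish metric space. Taking $\varphi$ in (2) concentrated near a point of the support of $\mu$ shows that the distance to this point is $\mathcal T$-measurable. Hence $\mathcal T$ contains every Borel subset of the support, up to null sets. Under the conditions of Theorem 4, the row ranks of the distance matrix then suffice to reproduce the posterior for *known* distributions.

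## 4. Conclusion

Block boundaries in an exchangeable symmetric matrix can be tested exactly. Under (M), (A1) and (A2), they can also be located as well as if the model and the identifiable latent variables were known.

The results have limits. The asymptotic statements hold for each fixed model, without a uniform rate. Small changes are covered only along the paths $f_{a,n}$, and a growing number of blocks only with finitely many states. Assumption (E) excludes the decay of contacts with genomic distance seen in raw Hi-C maps. We have not evaluated the procedure numerically.

## 5. Proofs

We often drop the index $n$. The letters $c$ and $C$ denote positive constants that depend only on the fixed objects of the model. "With high probability" means with probability tending to one.

Put $\bar f_n=\sum_a(|N_a|/n)f_{a,n}$, the average density of the latent variables, and $\phi_a=f_{a,n}/\bar f_n$. Since $\sum_a\pi_af_a=1$, we have, uniformly on $\mathcal U$,
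$$\bar f_n=1+o(\epsilon),\qquad \phi_a=1+\epsilon(f_a-1)+o(\epsilon). \tag{3}$$

### 5.1. Proof of Theorem 1

Let $\tau$ be the random relabelling and $\mathcal A$ the deterministic map of Steps 2 and 3. Then $r=r(\mathbf X,\tau)=\mathcal A(\mathbf X^\tau)\circ\tau^{-1}$. For any fixed $\sigma$,
$$r(\mathbf X^\sigma,\sigma^{-1}\circ\tau)=r(\mathbf X,\tau)\circ\sigma,$$
and $\sigma^{-1}\circ\tau$ is again uniform and independent of $\mathbf X$. Under (E), the law of $r$ is therefore invariant under permutations within blocks. So $r$ is uniform conditionally on its orbit. ∎

The same argument shows that, under (M), the law of the sequence $(U_i,r_i)_{i\le n}$ is invariant under permutations within each $N_a$.

### 5.2. Proof of Theorem 2

If $\bar K=\delta_0$, then $\mathcal T$ is trivial up to null sets and there is nothing to prove. Assume otherwise. By passing to subsequences, assume also that $\gamma_n\to\gamma\in[0,1]$.

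Write $\mathbb R^*=\mathbb R\setminus\{0\}$, and define
$$\Gamma_v=\gamma\int K(u,v,\cdot)\,\mu(du)+(1-\gamma)K_0,\qquad c_*=\int\Gamma_v(\mathbb R^*)\,\mu(dv)>0,$$
$$G_v(x)=\frac{\Gamma_v((-\infty,x]\cap\mathbb R^*)}{c_*},\qquad W_s(u,v)=\int_{\mathbb R^*}\psi_s(G_v(x))\,K(u,v,dx). \tag{4}$$
Let $M^{(s)}_{j,i}=W_s(U_j,U_i)$, and let $P=P_{g_n}$ with $g_n=\lfloor\frac12\log_2k_n\rfloor$. Every $s$ occurs infinitely often in the sequence $s(g)$. Lemmas 2 and 3 therefore give, for each $s$,
$$\|(\mathrm{Id}-P)M^{(s)}\|_\square=o_P(n^2). \tag{5}$$

Let $\mathcal F$ be the set of bounded measurable $f$ such that $\mathbb E\|(\mathrm{Id}-P)f(U)\|_1=o(n)$. For any vectors $z,z'$ with $Pz'=z'$, we have $\|(\mathrm{Id}-P)z\|_1\le2\|z-z'\|_1$. Applying this with $z'$ a product of two projected vectors shows that $\mathcal F$ is an algebra. It contains the constants. It also contains every bounded $L^1(\mu)$-limit of its elements, because the $f_{a,n}$ are uniformly bounded.

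We now show that $\mathcal F$ contains the functions (2). For bounded $\xi$ on $\mathcal U\times\mathbb R^*$, set
$$\Theta\xi(u)=\int\!\!\int_{\mathbb R^*}\xi(v,x)\,K(u,v,dx)\,\mu(dv).$$
First take $\xi(v,x)=\varphi(v)\psi_s(G_v(x))$. By (3) and a variance computation given $U_j$, the difference $n^{-1}(M^{(s)}\varphi(U))_j-\Theta\xi(U_j)$ tends to zero in $L^2$, uniformly in $j$. Moreover,
$$\|(\mathrm{Id}-P)M^{(s)}\varphi(U)\|_1\le\|\varphi\|_\infty\|(\mathrm{Id}-P)M^{(s)}\|_\square .$$
Hence $\Theta\xi\in\mathcal F$ by (5).

Let $\zeta(dv,dx)=\mu(dv)\int K(u,v,dx)\mu(du)$ on $\mathcal U\times\mathbb R^*$. The map $\Theta$ is a contraction from $L^1(\zeta)$ to $L^1(\mu)$. The functions $\xi$ just considered span an algebra that contains the constants and generates the same $\sigma$-field as the map $(v,x)\mapsto(v,G_v(x))$.

The identity $x=\inf\{y:G_v(y)\ge G_v(x)\}$ holds for $\Gamma_v$-almost every $x\in\mathbb R^*$, and therefore $\zeta$-almost everywhere. Indeed, if $\gamma>0$, then $\zeta\le\gamma^{-1}\mu(dv)\Gamma_v(dx)$. If $\gamma=0$, the exceptional set is a $K_0$-null set that does not depend on $v$, and $\bar K\ll K_0$.

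The algebra is thus dense in $L^1(\zeta)$, and $\Theta\xi\in\mathcal F$ for all bounded $\xi$. This covers (2) when $0\notin B$, and complementation covers the remaining sets $B$. By the monotone class theorem, $\mathcal F$ contains all bounded $\mathcal T$-measurable functions.

Finally, $P$ has at most $\sqrt{k_n}$ classes, and each class is an interval for the ranking $r$. So $Pf(U)$ is constant on all but $\sqrt{k_n}$ cells, which together contain at most $2n/\sqrt{k_n}$ loci. It follows that $\mathbb E\|(\mathrm{Id}-Q_{k_n})f(U)\|_1=o(n)$. Since $f$ is bounded, the squared errors also have expected sum $o(n)$. Their expectations are constant on each $N_a$ by exchangeability, and $|N_a|\ge cn$. This proves the theorem. ∎

### 5.3. Proof of Theorem 3

By Theorem 1, under $(H_0)$ the statistic $T_n$ has the law of the same Kolmogorov–Smirnov statistic computed from an i.i.d. uniform sample. This gives (i). Part (ii) follows from Lemma 5 applied to two adjacent blocks.

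For (iii), let $\mathbb P_0$ be the model in which all the $U_i$ have law $\mu$. It satisfies $(H_0)$, and $\mathbb E_0(d\mathbb P/d\mathbb P_0)^2\le(1+C\epsilon^2)^n\to1$. ∎

### 5.4. Proof of Theorem 4

**Part (i).** Suppose that $W$ lies inside one block. By Theorem 1, its two halves are interleaved uniformly at random in the ranking. The reflection principle gives, for integers $1\le j\le w$,
$$\mathbb P(wD_W\ge j)\le2\binom{2w}{w-j}\Big/\binom{2w}{w}=2\prod_{i=1}^j\Big(1-\frac{2i-1}{w+i}\Big)\le2e^{-j^2/(2w)} .$$
So $W$ is significant with probability at most $\alpha w^2/(2n^2)$. There are at most $2n/w$ windows of half-width $w$, and the possible values of $w$ sum to at most $n$. A union bound proves (i).

**Part (ii).** We proceed in six steps.

*Step 1: all boundaries are detected.* Let
$$\Delta=\min_{a\ne b}\max_y|F_{N_a}(y)-F_{N_b}(y)| .$$
Lemma 5 gives $\epsilon/\Delta=O_P(1)$. Let $w$ be the largest power of two not exceeding $m_n/10$. For each $\ell$, take the window of half-width $w$ whose centre $t$ is nearest to $n_\ell$, so that $|t-n_\ell|\le w/4$. These $L$ windows are disjoint.

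Condition on the sets $\{r_i:i\in N_a\}$. For the boundary between states $a$ and $b$, choose $y$ maximizing $|F_{N_a}(y)-F_{N_b}(y)|$. Then $w(F_{(t-w,t]}(y)-F_{(t,t+w]}(y))$ is a signed sum of at most three hypergeometric counts, with sample sizes at most $w$. Its mean is
$$(w-|t-n_\ell|)\,(F_{N_a}(y)-F_{N_b}(y)),$$
which has absolute value at least $3w\Delta/4$. By Hoeffding's (1963) inequality for sampling without replacement, each count deviates from its mean by more than $w\Delta/12$ with probability at most $2e^{-w\Delta^2/72}$.

Hence all $L$ windows satisfy $D_W\ge\Delta/2$, except with conditional probability at most $6(n/m_n)e^{-w\Delta^2/72}$. By (A2), $w\Delta^2/\log(n/(\alpha m_n))\to\infty$ in probability. So all these windows are significant with high probability.

Combine this with (i). On an event $\Omega$ of probability at least $1-\alpha-o(1)$, we have $\widehat L=L$, and the $\ell$th selected window contains $n_\ell$ and has half-width at most $w$. In particular, $|\tilde n_\ell-n_\ell|\le m_n/10$ for all $\ell$.

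It remains to prove that $\|\widehat\Pi_\ell-\Pi_\ell\|_{TV}\mathbf 1_\Omega\to0$ in probability along an arbitrary sequence $\ell=\ell_n$. By passing to subsequences, we may fix the adjacent states $a$ and $b$.

*Step 2: bounds for the oracle.* As $f_a\ne f_b$ and both are bounded, $\int\sqrt{f_{a,n}f_{b,n}}\,d\mu\le e^{-c\epsilon^2/2}$ for some $c>0$. On each side of the origin, $\sqrt{\Lambda(h)}\,e^{c|h|\epsilon^2/2}$ is thus a nonnegative supermartingale started at one. The maximal inequality gives
$$\Lambda(h)\le Ve^{-c|h|\epsilon^2}\quad\text{for all }h,\qquad V=O_P(1). \tag{6}$$
We also have
$$\Big(\epsilon^2\sum_h\Lambda(h)\Big)^{-1}=O_P(1). \tag{7}$$
For fixed changes, this follows from $\Lambda(0)=1$. For small changes, the independent increments of $\log\Lambda$ have mean and variance $O(\epsilon^2)$. Kolmogorov's inequality then gives $\max_{0\le h\le\epsilon^{-2}}|\log\Lambda(h)|=O_P(1)$, which implies (7).

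*Step 3: reduction to deterministic choices.* Put $m=\min(|B_{\ell-1}|,|B_\ell|)$ and $\mathcal E=m\epsilon^2$. By (A2), $\mathcal E\to\infty$.

On $\Omega$, the interval $J_\ell$ lies in $B_\ell$, has length at least $|B_\ell|/15$, and is at distance at least $|B_\ell|/5$ from both ends of $B_\ell$. The number of such dyadic intervals is bounded, and the same holds for $J_{\ell-1}$. For each deterministic pair of such intervals, Lemma 5 shows that $\widehat{\mathcal E}_\ell/\mathcal E$ and its inverse are $O_P(1)$.

Up to an event of arbitrarily small probability, $(J_{\ell-1},J_\ell,k)$ therefore belongs, on $\Omega$, to a deterministic set of bounded cardinality in which $k\asymp\mathcal E^{1/8}$. It suffices to treat a deterministic sequence of such triples, which we write $(J,J',k)$.

Let $\widehat\Lambda(h)=\widehat\Pi_\ell(n_\ell+h)/\widehat\Pi_\ell(n_\ell)$. Extend $\widehat\Lambda$ and $\Lambda$ by zero outside their ranges. Since
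$$\|\widehat\Pi_\ell-\Pi_\ell\|_{TV}\le\frac{\sum_h|\widehat\Lambda(h)-\Lambda(h)|}{\sum_h\Lambda(h)},$$
it suffices, by (7) and the symmetry between the two sides, to prove that
$$\epsilon^2\sum_{h>0}|\widehat\Lambda(h)-\Lambda(h)|=o_P(1). \tag{8}$$

*Step 4: the histograms.* Let $I=\{n_\ell+1,\dots,\min J'-1\}$, so that $|I|\ge m/5$. For $i\in[n]$, put $p_i=\phi_a(U_i)$ and $q_i=\phi_b(U_i)$. Apply Lemma 4 to each of the $k$ cells and sum the second moments. This gives
$$\|H_J-Q_kp\|_\infty+\|H_{J'}-Q_kq\|_\infty+\|H_I-Q_kq\|_\infty=O_P(k^{3/2}m^{-1/2})=o_P(\epsilon/k), \tag{9}$$
where the last equality uses $m^{-1/2}\asymp\epsilon k^{-4}$. By (3), $Q_kp$ and $Q_kq$ equal $1+O(\epsilon)$. Hence, uniformly over loci,
$$\hat p=Q_kp+o_P(\epsilon),\quad \hat q=Q_kq+o_P(\epsilon),\quad H_I=\hat q+o_P(\epsilon),\quad |\hat p-1|+|\hat q-1|=O_P(\epsilon). \tag{10}$$
Theorem 2 and (3) now show that, for any deterministic nonempty sets $S=S_n\subset[n]$,
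$$|S|^{-1}\sum_{i\in S}\big[(\hat p_i-p_i)^2+(\hat q_i-q_i)^2\big]=o_P(\epsilon^2). \tag{11}$$

We need two further facts. First, the triples $(\hat p_i,\hat q_i,U_i)$, $i\in I$, are exchangeable, because permuting $I$ does not alter the ranks in $J\cup J'$. Second, every vector $z$ that is constant on cells satisfies
$$|I|^{-1}\sum_{i\in I}z_i=n^{-1}\sum_{i=1}^nH_I(i)\,z_i. \tag{12}$$

*Step 5: fixed changes.* For $i\in I$, the variable $f_b(U_i)$ is almost surely positive and its law does not depend on $n$. By (11) applied to singletons, $\widehat\Lambda(h)-\Lambda(h)\to0$ in probability for each fixed $h$.

To control the tail, let $\varrho=|I|^{-1}\sum_{i\in I}\sqrt{\hat p_i/\hat q_i}$. By (9), with high probability $H_I\le H_{J'}+1/(k-1)=\hat q/(1-1/k)$. On this event, (12), (11) and the law of large numbers give
$$\varrho\le\frac1{1-1/k}\cdot\frac1n\sum_{i=1}^n\sqrt{\hat p_i\hat q_i}=\int\sqrt{f_af_b}\,d\mu+o_P(1).$$
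The integral is smaller than one. So $\varrho\le\varrho_0$ with high probability, for a constant $\varrho_0<1$.

Condition on the unordered values $\hat p_i/\hat q_i$, $i\in I$. By exchangeability and Maclaurin's inequality for elementary symmetric means, the conditional expectation of $\widehat\Lambda(h)^{1/2}$ is at most $\varrho^h$. Consequently,
$$\mathbb E\Big[\mathbf 1_{\{\varrho\le\varrho_0\}}\Big(\sum_{h\ge h_0}\widehat\Lambda(h)\Big)^{1/2}\Big]\le\frac{\varrho_0^{h_0}}{1-\varrho_0}.$$
The tail of $\Lambda$ is controlled by (6). Letting $n\to\infty$ and then $h_0\to\infty$ proves (8).

*Step 6: small changes.* Put $\hat\lambda_i=\log(\hat p_i/\hat q_i)$, $\lambda_i=\log(p_i/q_i)$ and $\sigma^2=\int(f_a-f_b)^2d\mu$.

On $I$, the $\lambda_i$ are i.i.d., with mean $-\sigma^2\epsilon^2/2+O(\epsilon^3)$ and variance $O(\epsilon^2)$. Since $\epsilon/\sqrt m=o(\epsilon^2)$, their average is $-\sigma^2\epsilon^2/2+o_P(\epsilon^2)$.

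The $\hat\lambda_i$ have the same average, to this order. Indeed, (12), (10) and a Taylor expansion give
$$\frac1{|I|}\sum_{i\in I}\hat\lambda_i=\frac1n\sum_{i=1}^n\hat q_i\hat\lambda_i+o_P(\epsilon^2)=\frac1n\sum_{i=1}^n\Big[\hat p_i-\hat q_i-\tfrac12(\hat p_i-\hat q_i)^2\Big]+o_P(\epsilon^2).$$
The linear terms cancel exactly, since $\sum_i\hat p_i=\sum_i\hat q_i=n$. By (11) and (3), the quadratic terms contribute $-\sigma^2\epsilon^2/2+o_P(\epsilon^2)$.

The exchangeable variables $e_i=\hat\lambda_i-\lambda_i$, $i\in I$, thus have average $o_P(\epsilon^2)$. By (10) and (11), their mean square is also $o_P(\epsilon^2)$. Lemma 6, applied conditionally on their unordered values, yields
$$\theta:=\max_{1\le h\le|I|}\frac{|\log\widehat\Lambda(h)-\log\Lambda(h)|}{1+h\epsilon^2}=o_P(1).$$
By (6), the left side of (8) is at most
$$V\epsilon^2\sum_{h\ge1}e^{-ch\epsilon^2}\big(e^{\theta(1+h\epsilon^2)}-1\big)+V\epsilon^2\sum_{h>|I|}e^{-ch\epsilon^2}.$$
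On the event $\{\theta\le c/2\}$, this is at most $CV(\theta+e^{-c|I|\epsilon^2})$, which is $o_P(1)$. This proves (8) and the theorem. ∎

### 5.5. Proof of Corollary 1

By (6) and (7), $\Pi_\ell$ concentrates within $O_P(\epsilon^{-2})$ of $n_\ell$. It is the point mass at $n_\ell$ when $\epsilon\equiv1$ and $f_af_b=0$. Part (i) follows from Theorem 4.

For (ii), moving $n_\ell$ by $o(m_n)$ preserves all the assumptions. Since Theorem 4, (6) and (7) hold along every such sequence, they hold uniformly over the prior interval.

The law of $\mathbf X$ given $U$ does not depend on $n_\ell$. The oracle's exact posterior is therefore $\Pi_\ell$ conditioned on the prior interval. With high probability, $n_\ell$ is at a distance much larger than $\epsilon^{-2}$ from the ends of that interval, so the conditioning changes $\Pi_\ell$ by $o_P(1)$ in total variation. The excess risk is at most twice the expected total variation distance between $\widehat\Pi_\ell$ and the exact posterior, and so tends to zero.

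For (iii), apply (ii) to the zero-one loss. The oracle succeeds with probability $\mathbb E\max_t\Pi_\ell(t)+o(1)$, which tends to the stated limit by (6). If $f_af_b=0$, the limit is one. Otherwise $\Lambda_\infty(1)>0$ with positive probability, and the limit is smaller than one. ∎

### 5.6. Proof of Theorem 5

(i) Write $t=n_\ell$. Since $f_a\ne f_b$ are both densities, there is an $\eta>0$ such that $S=\{f_b>(1+\eta)f_a\}$ and $S'=\{f_a>(1+\eta)f_b\}$ have positive measure.

Let $\mathbb Q$ be the model with the boundary at $t$, conditioned on $U_{t+1}\in S$. Let $\mathbb Q'$ be the model with the boundary at $t+1$, conditioned on $U_{t+1}\in S'$. Both conditioning events have fixed positive probability.

The bound (6) uses neither (A1) nor (A2). It gives $1/\Pi_\ell(t)=O_P(1)$ under $\mathbb Q$, and there $\Pi_\ell(t+1)\le\Pi_\ell(t)/(1+\eta)$. If $\widetilde\Pi$ had the stated property, the event $\{\widetilde\Pi(t)>\widetilde\Pi(t+1)\}$ would have $\mathbb Q$-probability tending to one. By symmetry, its $\mathbb Q'$-probability would tend to zero.

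Now couple $\mathbb Q$ and $\mathbb Q'$ so that all latent variables except $U_{t+1}$ coincide. The conditional laws of $\mathbf X$ then differ in only $n-1$ independent entries. Two laws of the form (1) have squared Hellinger distance at most $C\rho\gamma^2$. Indeed, joint convexity gives the factor $\rho$. For $\gamma\le1/2$, the remaining mixtures have $K_0$-densities that are at least $1/2$ and differ by at most $C\gamma$. For $\gamma>1/2$, the bound is trivial.

The Hellinger affinity of the conditional laws is thus at least $(1-C\rho\gamma^2)^n\ge c$. By convexity, the total variation distance between the two laws of $\mathbf X$ stays bounded away from one. This is a contradiction.

(ii) We use the second moment method, as Mossel et al. (2015) do for block models. Let $\mathbb E_*$ refer to i.i.d. entries with law $(1-\rho)\delta_0+\rho K_0$. With respect to this law, $\mathbf X$ has density
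$$Z_\epsilon=\mathbb E_U\prod_{i<j}(1+\gamma X_{i,j}U_iU_j).$$
Let $U$ and $U'$ be independent, with parameters $\epsilon$ and $\epsilon'$. The signs $U_iU_i'$ are independent with mean $\epsilon\epsilon'$, so
$$\mathbb E_*Z_\epsilon Z_{\epsilon'}=\mathbb E\prod_{i<j}\Big(1+\frac\lambda nU_iU_i'U_jU_j'\Big)=\sum_{\mathcal H}(\lambda/n)^{|\mathcal H|}(\epsilon\epsilon')^{\mathrm{odd}(\mathcal H)} .$$
Here $\mathcal H$ runs over the edge sets on $[n]$, and $\mathrm{odd}(\mathcal H)$ is the number of vertices of odd degree. Therefore
$$4\delta^2\le\mathbb E_*(Z_\epsilon-Z_0)^2=\sum_{\mathrm{odd}(\mathcal H)>0}(\lambda/n)^{|\mathcal H|}\epsilon^{2\,\mathrm{odd}(\mathcal H)} .$$
Each $\mathcal H$ is an edge-disjoint union of cycles and of $\mathrm{odd}(\mathcal H)/2$ paths. There are at most $n^j/(2j)$ cycles and at most $n^{j+1}/2$ paths with $j$ edges. Summing over all sets of cycles and all nonempty sets of paths bounds the last sum by
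$$\exp\Big(\sum_{j\ge1}\frac{\lambda^j}{2j}\Big)\Big[\exp\Big(\frac{n\epsilon^4}2\sum_{j\ge1}\lambda^j\Big)-1\Big],$$
which is the stated bound. ∎

## 6. Technical lemmas

**Lemma 1.** *Replacing each $f_a$ by $\mathbb E_\mu[f_a\mid\mathcal T]$ changes neither $\mu$ nor the law of $\mathbf X$.*

*Proof.* The identity $\sum_a\pi_af_a=1$ is preserved. For each $B$, expand the bounded symmetric kernel $K(\cdot,\cdot,B)$ in $L^2(\mu\otimes\mu)$ along its eigenfunctions with nonzero eigenvalues. These eigenfunctions are of the form (2), so the kernel agrees almost everywhere with a $\mathcal T\otimes\mathcal T$-measurable function.

The probability that $X_{i,j}\in B_{i,j}$ for all $i<j$ is thus the integral of a $\mathcal T^{\otimes n}$-measurable function against the product of the latent densities. Conditioning each density on $\mathcal T$ leaves this integral unchanged. ∎

**Lemma 2.** *In the setting of Section 5.2, for each $s$ there is a random vector $\beta$ such that*
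$$\|A^{(s)}-\mathbf 1\beta^\top-\rho_n\gamma_nM^{(s)}\|_\square=o_P(n^2\rho_n\gamma_n).$$

*Proof.* Define $c_n$ and $G_{v,n}$ as $c_*$ and $G_v$ in (4), with $\gamma_n$ and $\bar f_n\mu$ in place of $\gamma$ and $\mu$. Then $c_n\to c_*$, and $G_{v,n}(x)\to G_v(x)$ uniformly in $(v,x)$. Put
$$\widetilde A_{j,i}=\mathbf 1_{\{X_{i,j}\ne0\}}\,\psi_s(G_{U_i,n}(X_{i,j})).$$

Given $(U_i,X_{i,j})$, the rank $R_j^{(i)}$ is a sum of independent Bernoulli variables. Its mean is $n\rho c_nG_{U_i,n}(X_{i,j})+O(1)$ and its variance is at most $n\rho$.

Next, $\mathbb Ed=n\rho c_n+O(1)$. The indicators of nonzero entries are independent for disjoint pairs of loci, and have covariance at most $\rho^2$ for pairs sharing one locus. Hence $\operatorname{Var}d\le C(\rho+n\rho^2)\le Cn\rho$.

Since $|\psi_s'(x)|\le s$ and $|x\psi_s'(x)|\le s$, each nonzero entry satisfies
$$|A^{(s)}_{j,i}-\widetilde A_{j,i}|\le s\Big|\log\frac d{n\rho c_n}\Big|+s\Big|\frac{R_j^{(i)}}{n\rho c_n}-G_{U_i,n}(X_{i,j})\Big| .$$
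The expected number of nonzero entries is at most $n^2\rho$. Summing over them gives $\|A^{(s)}-\widetilde A\|_\square=O_P(\sqrt{n^3\rho})$.

Given $U$, and for fixed sign vectors $x,y$, the form $x^\top\widetilde Ay$ is a sum of independent terms indexed by the pairs $i<j$. Each term is bounded by $2$ and has variance at most $4\rho$. Bernstein's inequality and a union bound over the $4^n$ choices of $(x,y)$ give
$$\|\widetilde A-\mathbb E[\widetilde A\mid U]\|_\square=O_P(\sqrt{n^3\rho}+n).$$

Finally, uniformly over $j\ne i$,
$$\mathbb E[\widetilde A_{j,i}\mid U]=\beta_i+\rho\gamma_n\big(M^{(s)}_{j,i}+o(1)\big),\qquad \beta_i=\rho(1-\gamma_n)\int_{\mathbb R^*}\psi_s(G_{U_i,n})\,dK_0 .$$
The diagonal contributes $O(n)$. By (A1), $\sqrt{n^3\rho}+n=o(n^2\rho\gamma_n)$. ∎

**Lemma 3.** *Let $M$ have entries in $[-1,1]$. Suppose that $\|\vartheta A^{(s)}-\mathbf 1\beta^\top-M\|_\square\le\omega n^2$ for some $\vartheta>0$ and some vector $\beta$. If $N\ge1$ of the steps $1,\dots,g$ use the matrix $A^{(s)}$, then*
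$$\|(\mathrm{Id}-P_g)M\|_\square\le2\kappa^{-1}(N^{-1/2}+4\omega)\,n^2 .$$

*Proof.* For an averaging projection $P$, the map $\mathrm{Id}-P$ annihilates $\mathbf 1$ and at most doubles the norm $\|\cdot\|_\square$. Let $j$ be one of the $N$ steps. The guarantee of the Alon–Naor algorithm and the identity $P_jx_j=x_j$ give
$$\kappa\|(\mathrm{Id}-P_{j-1})M\|_\square\le x_j^\top(P_j-P_{j-1})My_j+4\omega n^2\le n\|(P_j-P_{j-1})M\|_F+4\omega n^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The projections are nested, so $\sum_j\|(P_j-P_{j-1})M\|_F^2\le n^2$. One of the $N$ steps therefore has $\|(P_j-P_{j-1})M\|_F\le nN^{-1/2}$. To conclude, write $\mathrm{Id}-P_g=(\mathrm{Id}-P_g)(\mathrm{Id}-P_{j-1})$. ∎

**Lemma 4.** *Under (M), for $n$ large enough and all deterministic nonempty sets $J\subset N_a$ and $S\subset[n]$,*
$$\mathbb E\Big(\frac{\#\{i\in J:r_i\in S\}}{|J|}-\frac1n\sum_{i:\,r_i\in S}\phi_a(U_i)\Big)^2\le\frac C{|J|}.$$

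The ranks are a discontinuous function of all the data, so independence is not available. We use a swapping identity instead.

*Proof.* Put $e_i=\mathbf 1_{\{r_i\in S\}}/\bar f_n(U_i)$, which is bounded. Let $\langle\cdot\rangle_a$ denote the average over $N_a$.

Let $\mathbb P_0$ be the model in which all the $U_i$ have law $\mu$. Under $\mathbb P_0$, the whole sequence $(U_i,e_i)$ is exchangeable. Moreover,
$$Z=\frac{d\mathbb P}{d\mathbb P_0}=\prod_b\prod_{i\in N_b}f_{b,n}(U_i).$$
Fix $b\ne a$. For $i\in N_b$ and $j\in N_a$, define
$$Y_{i,j}=(e_i-e_j)\,f_{a,n}(U_i)\,f_{b,n}(U_j).$$
Swapping $i$ and $j$ changes the sign of $ZY_{i,j}$. It leaves $Y_{i',j'}$ unchanged whenever $i'\ne i$ and $j'\ne j$. Hence $\mathbb E[Y_{i,j}Y_{i',j'}]=0$ for all such pairs. The average of the $Y_{i,j}$, which equals
$$\langle ef_{a,n}\rangle_b\,\langle f_{b,n}\rangle_a-\langle f_{a,n}\rangle_b\,\langle ef_{b,n}\rangle_a,$$
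is therefore $O(n^{-1/2})$ in $L^2$.

Both $\langle f_{b,n}\rangle_a$ and $\langle f_{a,n}\rangle_b$ are within $O(n^{-1/2})$ in $L^2$ of $\chi=\int f_{a,n}f_{b,n}\,d\mu$. For small changes $\chi\to1$, and for fixed changes $\chi$ is constant. It follows that
$$\langle ef_{a,n}\rangle_b-\langle ef_{b,n}\rangle_a=O(n^{-1/2})\quad\text{in }L^2 .$$
This remains true when $\chi=0$, since both terms then vanish, and it is trivial for $b=a$.

Multiplying by $|N_b|/n$ and summing over $b$ gives
$$\frac1n\sum_ie_if_{a,n}(U_i)-\langle e\bar f_n\rangle_a=O(n^{-1/2})\quad\text{in }L^2 .$$
This is the claim for $J=N_a$. For general $J$, condition on the set of ranks in $N_a$. The count in $J$ is then hypergeometric, with variance at most $|J|/4$. ∎

**Lemma 5.** *Assume (M) and (A1). Let $J\subset N_a$ and $J'\subset N_b$ be deterministic, with $a\ne b$, and suppose that $m=\min(|J|,|J'|)$ satisfies $m\epsilon^2\to\infty$. Then $\epsilon/\max_y|F_J(y)-F_{J'}(y)|=O_P(1)$. Moreover,*
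$$\frac1{n\epsilon^2}\sum_{y=1}^n\big(F_J(y)-F_{J'}(y)\big)^2$$
*and its inverse are $O_P(1)$.*

*Proof.* Let $\Psi(y)=n^{-1}\sum_{i:\,r_i\le y}(\phi_a-\phi_b)(U_i)$. By Lemma 4,
$$\mathbb E\big(F_J(y)-F_{J'}(y)-\Psi(y)\big)^2\le C/m\quad\text{for every }y. \tag{13}$$
Let $k\to\infty$ with $k^3=o(m\epsilon^2)$, and put $y_j=\lfloor jn/k\rfloor$. By Theorem 2, (3) and the law of large numbers,
$$2k\max_j|\Psi(y_j)|\ge\frac1n\|Q_k(\phi_a-\phi_b)(U)\|_1=\epsilon\Big(\int|f_a-f_b|\,d\mu+o_P(1)\Big).$$
By (13), replacing $\Psi$ with $F_J-F_{J'}$ changes the maximum over $j$ by $O_P(\sqrt{k/m})=o_P(\epsilon/k)$.

So both $\epsilon/\max|\Psi|$ and $\epsilon/\max|F_J-F_{J'}|$ are $O_P(k)$. This holds for every sufficiently slowly diverging $k$, so both are $O_P(1)$.

The function $\Psi$ vanishes at $0$ and has increments at most $C\epsilon/n$. Therefore
$$\frac{(\max|\Psi|)^3}{8C\epsilon}\le\frac1n\sum_y\Psi(y)^2\le C^2\epsilon^2 .$$
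The second claim follows from these bounds and (13), since $1/m=o(\epsilon^2)$. ∎

**Lemma 6.** *Let $e_1,\dots,e_N$ be a uniform random permutation of real numbers with mean $\bar e$ and mean square $v$. For $0<\epsilon\le1$,*
$$\mathbb E\max_{h\le N}\frac{(e_1+\dots+e_h-h\bar e)^2}{(1+h\epsilon^2)^2}\le\frac{160\,v}{\epsilon^2}.$$

*Proof.* Let $S_h=e_1+\dots+e_h-h\bar e$. Then $\mathbb ES_h^2\le hv$, and $S_h/(N-h)$ is a martingale for $h<N$, as in Serfling (1974). Doob's inequality gives $\mathbb E\max_{h\le h_0}S_h^2\le16h_0v$ for $h_0\le N/2$. By time reversal, the bound $32h_0v$ holds for all $h_0$. Apply it to the range $h\le\epsilon^{-2}$ and to the ranges $2^j<h\epsilon^2\le2^{j+1}$, $j\ge0$, and sum. ∎

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 581–598.

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 787–803.

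Biswas, M., Mukhopadhyay, M. and Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika* 101, 913–926.

Brault, V., Chiquet, J. and Lévy-Leduc, C. (2017). Efficient block boundaries estimation in block-wise constant matrices: an application to HiC data. *Electron. J. Stat.* 11, 1570–1599.

Brault, V., Delattre, M., Lebarbier, E., Mary-Huard, T. and Lévy-Leduc, C. (2015). Estimating the number of change-points in a two-dimensional segmentation model without penalization. arXiv:1506.03198.

Brault, V., Ouadah, S., Sansonnet, L. and Lévy-Leduc, C. (2016). Nonparametric homogeneity tests and multiple change-point estimation for analyzing large Hi-C data matrices. arXiv:1605.03751. Revised version: *J. Multivariate Anal.* 165 (2018), 143–165.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Ann. Statist.* 43, 139–176.

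Coja-Oghlan, A., Cooper, C. and Frieze, A. (2010). An efficient sparse regularity concept. *SIAM J. Discrete Math.* 23, 2000–2034.

Dixon, J. R. et al. (2012). Topological domains in mammalian genomes identified by analysis of chromatin interactions. *Nature* 485, 376–380.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* 19, 1471–1495.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119, 1633–1646.

Ghoshal, S., Dawn, T., Roy, A. and Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

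Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Lee, Y., Shen, C., Priebe, C. E. and Vogelstein, J. T. (2019). Network dependence testing via diffusion maps and distance-based correlations. *Biometrika* 106, 857–873.

Lévy-Leduc, C., Delattre, M., Mary-Huard, T. and Robin, S. (2014). Two-dimensional segmentation for analyzing Hi-C data. *Bioinformatics* 30, i386–i392.

Lieberman-Aiden, E. et al. (2009). Comprehensive mapping of long-range interactions reveals folding principles of the human genome. *Science* 326, 289–293.

Lovász, L. and Szegedy, B. (2010). Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 415–446.

Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *J. Amer. Statist. Assoc.* 109, 334–345.

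Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 431–461.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17, 1240–1315.

Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* 18, 1829–1839.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 39–48.

Tang, M., Sussman, D. L. and Priebe, C. E. (2013). Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41, 1406–1430.
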